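# Optimal Approximation Factors for Mergeable Sum of Radii Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sum of radii problem ($k$-MSR), a metric space on $n$ points must be partitioned into at most $k$ clusters of minimum total radius. A constraint is *mergeable* if merging clusters preserves feasibility. Under such constraints, Gadekar obtained an FPT $(\frac83+\varepsilon)$-approximation, and Grandoni, Gupta and Yadav obtained $2+\varepsilon$. We determine the optimal factors and show that they are attained exactly.

Suppose that the constraint is imposed on each cluster separately, as fairness, diversity and lower bounds are. We give a randomized $\frac43$-approximation that runs in polynomial time. The factor has no additive $\varepsilon$, and the exponent of the running time is an absolute constant. Any smaller factor is NP-hard already for $k=2$.

For mergeable constraints that may couple different clusters, we give a deterministic $2$-approximation in time $2^{O(k\log k)}\mathrm{poly}(n)$. Here no smaller factor is possible in FPT time unless $\mathrm{FPT}=\mathrm{W}[1]$.

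## 1 Introduction

The sum of radii objective charges a clustering for the radius of every cluster, whereas $k$-center charges only for the largest. Its unconstrained version is now well understood. It has a polynomial-time approximation scheme [14, 17]. On the other hand, Gadekar [11] showed that the exponent of $n$ in any approximation scheme must grow as $\varepsilon\to0$ unless $\mathrm{FPT}=\mathrm{W}[2]$, even if an arbitrary dependence on $k$ is allowed.

**Mergeable constraints.** Applications often require clusters to be fair, diverse, or large enough to protect privacy. All these requirements survive the merging of two clusters. Constraints with this property are called *mergeable* [1, 8].

Two versions of the definition are in use. In the *general* version of [11], feasibility is a property of the whole clustering. In the *cluster-wise* version of [9, 13], each cluster is tested by itself. Every example listed in [11] is cluster-wise.

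The FPT approximation factor has gone from $6+\varepsilon$ (Carta et al. [8]) to $4+\varepsilon$ (Bandyapadhyay and Chen [3]) and then to $\frac83+\varepsilon$ (Gadekar [11]). Gadekar also obtained $2+\varepsilon$ given an assignment subroutine. Grandoni, Gupta and Yadav [13] obtained $2+\varepsilon$ without one. Their cutting argument also applies to general constraints, so we regard $2+\varepsilon$ as the factor to beat in both versions. All these algorithms take time exponential in $k$.

**Question 1.** What is the best factor for $k$-MSR under mergeable constraints? Can it be attained, or does the running time blow up as one approaches it?

Our main result answers this question for cluster-wise constraints.

**Theorem 1.** *There is a randomized polynomial-time algorithm for $k$-MSR under any cluster-wise mergeable constraint that always returns a feasible clustering. With probability at least $1-2^{-n}$, its cost is at most $\frac43\mathrm{OPT}$.*

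The algorithm accesses the constraint only by testing whether a set is a feasible cluster. Hence it applies directly to the standard examples.

**Corollary 2.** *There is a randomized polynomial-time $\frac43$-approximation for $(\alpha,\beta)$-fair $k$-MSR with any number of groups. The same holds for balanced, pairwise fair, fair representational, $\ell$-diverse and private $k$-MSR.*

The constant $\frac43$ originates in a lemma of Bandyapadhyay and Chen [3]: a connected family of balls fits in one ball of at most $\frac43$ times their total radius. The difficulty is that connected components of the optimal balls may consist of arbitrarily many balls, so we cannot enumerate them. Enlarging them to simplify their description costs extra radius, which is not available when the lemma is tight.

We show that a nearly tight component has a rigid shape, and that it can be cut so that the savings are proportional to the weight left behind. These savings pay for the simplification. The result is a solution of cost at most $\frac43\mathrm{OPT}$ in which every cluster is a Boolean combination of $O(1)$ balls. A dynamic program then finds a solution that is at least as good. The exponent of the running time is very large, and we make no attempt to reduce it.

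Our second result holds in the full generality of [11]. It improves both approximation theorems of that paper and needs no assignment subroutine.

**Theorem 3.** *There is a deterministic $2$-approximation for $k$-MSR under any mergeable constraint that runs in time $2^{O(k\log k)}\mathrm{poly}(n)$.*

Both factors are optimal. In particular, the two definitions of mergeability lead to different answers.

**Theorem 4.** *Let $\varepsilon>0$.*

1. *Under cluster-wise mergeable constraints, approximating $k$-MSR within $\frac43-\varepsilon$ is NP-hard, even for $k=2$.*
2. *Under general mergeable constraints, there is no $(2-\varepsilon)$-approximation in time $f(k)\,\mathrm{poly}(n)$ for any computable $f$, unless $\mathrm{FPT}=\mathrm{W}[1]$.*

| Constraint | Gadekar [11] | Best known [13] | Our result | Hard to achieve |
|---|---|---|---|---|
| Cluster-wise | $\frac83+\varepsilon$, FPT | $2+\varepsilon$, FPT | $\frac43$, randomized polynomial time | $\frac43-\varepsilon$ |
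| General | $\frac83+\varepsilon$, FPT | $2+\varepsilon$, FPT | $2$, deterministic FPT | $2-\varepsilon$ |

*Table 1: Approximation factors for $k$-MSR under mergeable constraints.*

### 1.1 Further Related Work

**Special cases.** Polynomial-time constant-factor approximations are known for lower bounds [7] and pairwise fairness [2]. FPT approximation schemes under mergeable constraints are known for Euclidean metrics [9] and doubling metrics [5].

**Techniques.** Cutting at a gap in the distances from one point is the idea behind the $(2+\varepsilon)$-approximation of [13]. Theorem 3 builds on it and handles the case in which all gaps are arbitrarily small.

Gibson et al. [12] introduced the approach of partitioning randomly and guessing the optimal balls that are cut. Banerjee et al. [4] developed it into dynamic programming over hierarchical partitions. Our decomposition uses geometrically distributed radii as in [6, 16], and a telescoping of local growth rates as in [10].

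**Organization.** Section 2 contains the definitions. Section 3.1 proves Theorem 3, Sections 3.2–3.6 prove Theorem 1, and Section 4 proves Theorem 4.

## 2 Preliminaries

**Notation.** Let $(X,d)$ be a metric space on $n$ points, with rational distances given in binary. We write $\mathrm{ball}(p,t)=\{x\in X:d(p,x)\le t\}$ and $\mathrm{rad}(C)=\min_{p\in X}\max_{x\in C}d(p,x)$. A set $C$ *crosses* a set $S$ if it meets both $S$ and $X\setminus S$.

**Definition 1 ($k$-MSR).** A *clustering* is a partition of $X$ into at most $k$ nonempty sets. Its cost is the sum of their radii. The task is to find a feasible clustering of minimum cost, and this cost is denoted by $\mathrm{OPT}$.

**Definition 2 (Mergeable constraints).** A constraint is *mergeable* if merging two parts of a feasible partition gives a feasible partition. It is *cluster-wise* if there is a family of feasible sets, closed under disjoint unions, such that a partition is feasible exactly when all its parts are.

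We assume that a feasible clustering exists. We also assume that feasibility of a partition (of a set, in the cluster-wise case) can be tested in polynomial time. Definition 1 agrees with the formulation by centers and assignments in [11], because clusters with the same center can be merged.

Fix an optimal clustering, and enclose each of its clusters in a ball of minimum radius. We call these the *optimal balls*, and write $c_B$ and $r_B$ for the center and radius of an optimal ball $B$.

**Definition 3 (Closed sets).** A set $S\subseteq X$ is *closed* if no optimal ball crosses it. The *weight* of any set $S$ is $\mu(S)=\sum_{B:\,c_B\in S}r_B$.

Closed sets form a Boolean algebra. The weight of a closed set is the total radius of the optimal balls inside it, and $\mu(X)=\mathrm{OPT}$.

**Observation 1.** *Every partition of $X$ into nonempty closed sets is a feasible clustering.*

Indeed, such a partition is obtained from the optimal one by merging. We also use the following consequence of the triangle inequality throughout.

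**Observation 2.** *For a set $C$ and a point $p$, the radii $t$ for which $C$ crosses $\mathrm{ball}(p,t)$ form the interval*
$$I_C(p)=\big[\min_{x\in C}d(p,x),\ \max_{x\in C}d(p,x)\big).$$
*Its length is at most $\mathrm{diam}(C)$.*

## 3 Optimal Approximations

**Overview.** Both algorithms look for a cheap partition into closed sets. Section 3.1 finds one by repeated splitting, and is independent of the rest.

Sections 3.2–3.4 are existential and use the optimal balls freely. They construct a closed partition of cost at most $\frac43\mathrm{OPT}$ whose parts have short descriptions and do not crowd around any point. Section 3.5 computes the subproblems of a dynamic program without knowing this partition. Section 3.6 combines the two.

### 3.1 A 2-Approximation for General Constraints

**Lemma 1.** *Given $A\subseteq X$ with $|A|\ge2$, one can compute in polynomial time a list of $k^{O(1)}$ nonempty proper subsets of $A$ with the following property. If $A$ is closed and $\mathrm{rad}(A)>2\mu(A)$, then some listed set is closed.*

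*Proof.* Scale so that $\mathrm{rad}(A)=1$. Then every point has a point of $A$ at distance at least $1$. Let $\lambda=1/(1000k)$, and let $\Gamma$ be the set of multiples of $\lambda/(20k)$ in $[0,1)$. Fix $u\in A$, and let $v\in A$ be farthest from $u$. We build the list as follows.

1. Mark $u$. For each $\theta\in\Gamma$, let $G_\theta$ be the graph on $A$ joining points at distance at most $\theta$. If $G_\theta$ is disconnected, list one component. Otherwise, take a $u$–$v$ path with the fewest edges, and mark its vertices if there are at most $3k$ of them.
2. Repeatedly choose two points of $A$ at distance at least $1$, both farther than $0.1$ from all points of earlier pairs. Stop after $k$ pairs or when no pair is available. Mark the chosen points.
3. List $A\cap\mathrm{ball}(x,t)$ for every marked $x$ and every $t\in\Gamma$.

Suppose that $A$ is closed and $2\mu(A)<1$, but no listed set is closed. We consider only optimal balls inside $A$. Put $\xi=\lambda/10$.

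For a marked point $x$, the at most $k$ intervals $I_B(x)$ cover $\Gamma$. Hence they cover $[0,1)$ except for measure at most $\xi$. Since $\sum_B2r_B<1$, every family $\mathcal S$ of optimal balls satisfies
$$\Big|\bigcup_{B\in\mathcal S}I_B(x)\Big|\ \ge\ \sum_{B\in\mathcal S}2r_B-\xi. \tag{1}$$
Let $B^*$ be a largest optimal ball, and let $r$ be its radius, so $400\lambda\le r<\frac12$. Put $\varphi(x)=d(x,B^*)$. By (1), $I_{B^*}(x)$ contains $[\varphi(x),\varphi(x)+2r-\xi)$.

**Claim.** *If $x,y$ are marked and $\varphi(x)+\lambda\le d(x,y)\le\varphi(x)+2r-\lambda$, then $\varphi(y)\le\lambda/2$.*

Suppose not, and let $\mathcal S$ consist of the optimal balls meeting $\mathrm{ball}(y,\lambda/2)$. Then $B^*\notin\mathcal S$. Since $y$ is marked, $\sum_{B\in\mathcal S}2r_B\ge\lambda/2-\xi$.

Each $B\in\mathcal S$ has a point whose distance from $x$ lies in $I_{B^*}(x)$, at least $\lambda/2-\xi$ from both ends. So either some $I_B(x)$ overlaps $I_{B^*}(x)$ in length at least $\lambda/2-\xi$, or all of them lie inside $I_{B^*}(x)$. In the latter case, (1) shows that their union has measure at least $\lambda/2-2\xi$. In both cases the union overlaps $I_{B^*}(x)$ in measure more than $\xi$. This contradicts (1) for $\mathcal S\cup\{B^*\}$ and proves the claim.

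**One ball dominates.** Take $\theta\in\Gamma$ with $r\le\theta\le r+\lambda$. In $G_\theta$, each center is adjacent to all other points of its optimal ball. Thus the components are closed, and $G_\theta$ must be connected. The chosen path has at most three vertices in each optimal ball, so it is marked.

Along the path, $d(u,\cdot)$ goes from $0$ to its maximum in steps of at most $\theta\le2r-2\lambda$. By the claim with $x=u$, some path vertex $y$ has $\varphi(y)\le\lambda/2$. Walk from $y$ in either direction to the first vertex $y'$ with $d(y,y')\ge2\lambda$, if there is one. Then $d(y,y')\le\theta+2\lambda\le 2r-\lambda$, so the claim gives $\varphi(y')\le\lambda/2$.

Repeating this, we get $\varphi(u),\varphi(v)\le2.5\lambda$. Hence $1\le d(u,v)\le2r+5\lambda$. The optimal balls other than $B^*$ therefore have total diameter at most $0.005$.

**The contradiction.** Each pair in Step 2 has a point outside $B^*$, and these points lie in different optimal balls. So Step 2 stopped because no pair was available. Let $c$ be the center of $B^*$, and take $o\in A$ with $d(c,o)\ge1$. Some marked point $x$ is within $0.1$ of $c$ or of $o$.

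In the first case, $I_{B^*}(x)\subseteq[0,0.6)$. In the second, $I_{B^*}(x)\subseteq[0.4,\infty)$. Either way, the intervals $I_B(x)$ cover at most $0.605$ of $[0,1)$, a contradiction. ∎

*Proof of Theorem 3.* Starting from $\{X\}$, enumerate all sequences of at most $k-1$ splits. A split chooses a part $A$ and a set $S$ from its list, and replaces $A$ by $S$ and $A\setminus S$. Return the cheapest feasible partition among the $k^{O(k)}$ obtained.

By Lemma 1, one branch keeps all parts closed and continues as long as some part has $\mathrm{rad}(A)>2\mu(A)$. By Observation 1, it ends within $k-1$ splits at a feasible clustering. Its cost is at most $2\mu(X)=2\,\mathrm{OPT}$. ∎

### 3.2 Growing a Closed Set

We first need the merging lemma of [3] in a form that tolerates small gaps and exposes its tight case.

**Definition 4 (Skeleton).** An *$s$-skeleton* is a tree $\mathcal T$ whose nodes $v$ have a center $p_v\in X$ and a width $\rho_v>0$. For every edge $uv$, we require $d(p_u,p_v)\le\rho_u+\rho_v$. We also require a *link point* in $\mathrm{ball}(p_u,\rho_u+s)\cap\mathrm{ball}(p_v,\rho_v+s)$. The *width* and the *hull* of $\mathcal T$ are
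$$W(\mathcal T)=\sum_v\rho_v,\qquad H(\mathcal T)=\bigcup_v\mathrm{ball}(p_v,\rho_v+3s).$$

The *branches* at $v$ are the components of $\mathcal T-v$. Every skeleton has a *centroid*, that is, a node whose branches all have width at most $W(\mathcal T)/2$.

**Lemma 2.** *Let $v$ be a centroid, and let $\tau_1\ge\tau_2$ be the two largest widths of its branches (zero if absent). Then*
$$\mathrm{rad}(H(\mathcal T))\le\min\big\{\rho_v+2\tau_1,\ \max\{2\tau_1,\,2\rho_v+2\tau_2\}\big\}+4s\le\tfrac43W(\mathcal T)+4s.$$

*Proof.* Apply the triangle inequality along tree paths. Centering at $p_v$ gives the first expression in the minimum. Centering at the link point between $v$ and its widest branch gives the second, which is trivial if there is no branch. For the last inequality, use $2\tau_1\le W(\mathcal T)$ and $2(\rho_v+2\tau_1)+(2\rho_v+2\tau_2)\le4W(\mathcal T)$. ∎

A closed set $Y$ is *$D$-bounded* if $\mu(Y\cap\mathrm{ball}(p,t))\le0.9t$ for all $p\in X$ and $t\ge D$. In particular, its optimal balls have radius at most $0.9D$.

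The next lemma says that a given ball can be closed by a small enlargement, unless a skeleton obstructs this. In that case, the skeleton itself yields a closed set. The lemma also lets us ban some radii, which we will need in Section 3.4.

**Lemma 3.** *For every sufficiently small $\eta>0$, there are constants $N_0$ and $\gamma>0$ such that the following holds. Let $Y$ be $D$-bounded, and let $q\in X$ and $R\ge0$ satisfy $\mu(Y\cap\mathrm{ball}(q,R+100D))\le100D$. For each $p\in X$, let a set of radii of measure at most $\gamma D$ be banned.*

*Then there is a set $F\subseteq\mathrm{ball}(q,R+30D)$, a Boolean combination of at most $N_0$ balls with unbanned radii, such that $U=Y\cap F$ is closed and one of the following holds.*

**(a)** $\mathrm{ball}(q,R)\subseteq F\subseteq\mathrm{ball}(q,R+D/10)$.

**(b)** *There is an $s$-skeleton $\mathcal T$ with $s\le\eta D$, $\ D/50\le W(\mathcal T)\le10D$ and $U\subseteq H(\mathcal T)$. Its nodes own pairwise disjoint families of optimal balls, such that:*

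- *the balls owned by $v$ lie in $U\cap\mathrm{ball}(p_v,\rho_v)$;*
- *every subtree $\mathcal T'$ owns total radius at least $W(\mathcal T')-75\eta D$;*
- *a node with $\rho_v>2\eta D$ owns exactly one ball, with center $p_v$ and radius $\rho_v-3s$.*

*Proof.* Scale so that $D=1$. We consider only optimal balls inside $Y$.

**Choosing a scale.** Let $\Omega=Y\cap\mathrm{ball}(q,R+100)$. Let $N(\delta)$ count the optimal balls centered in $\Omega$ with radius greater than $\delta$. Summing over all powers of two, we have $\sum_\delta\delta N(\delta)\le2\mu(\Omega)\le200$.

Thus, among the $\lceil200/\eta^2\rceil$ largest powers of two not exceeding $\eta^2$, some $\delta$ has $\delta N(\delta)\le\eta^2$. Fix this $\delta$. It is at least a constant $\delta_0=\delta_0(\eta)>0$. Put $\gamma=\delta_0/2$ and $s=\delta/\eta$, so that $s\le\eta$ and $sN(\delta)\le\eta$.

An optimal ball is *large* if its radius exceeds $\delta$, and *small* otherwise. For a point $x$, consider the radii $t\in[2\delta,s]$ for which at most one optimal ball crosses $\mathrm{ball}(x,t)$. Call $x$ *thin* if these radii have measure at least $\delta$, and *thick* otherwise.

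**Growth.** We grow a skeleton with three kinds of nodes. Each node also receives a *reach* $t_v$.

| Node | Center | Width | Range for the reach |
|---|---|---|---|
| the seed | $q$ | $R+3s$ | $[R+s,\ R+2s]$ |
| a large ball $B$ | $c_B$ | $r_B+3s$ | $[r_B+s,\ r_B+2s]$ |
| a thick point $x$ | $x$ | $s+3\delta$ | $[2s+2\delta,\ 2s+3\delta]$ |

We choose $t_v$ unbanned and such that at most $800/\delta$ optimal balls cross $\mathrm{ball}(p_v,t_v)$. We check below that this is possible. Let $S=\bigcup_v\mathrm{ball}(p_v,t_v)$, over the current nodes.

A step takes an optimal ball $B$ crossing $S$, a point $x\in B\setminus S$, and a point $y\in B\cap\mathrm{ball}(p_u,t_u)$ for some node $u$. It attaches a new node $v$ to $u$ by the first applicable rule:

1. If $B$ is large, attach $B$.
2. If $\mathrm{ball}(x,s)$ meets a large ball, attach that ball.
3. If $x$ is thick, attach $x$.

Every possible reach of $v$ covers $x$, so $v$ was not already present. Also, $d(p_u,y)\le\rho_u+s$ and $d(y,p_v)\le\rho_v-s$. Hence the tree remains an $s$-skeleton.

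Start with the seed and perform steps until none applies. If at some moment a branch at the seed reaches width at least $1/50$, delete everything outside this branch, including the seed, and continue.

**Ownership.** A large-ball node owns its ball. A thick node $x$ owns all optimal balls meeting $\mathrm{ball}(x,s)$. These are small by Rule 2, so they lie in $\mathrm{ball}(x,s+2\delta)$. Two thick nodes are more than $2s+2\delta$ apart, so no ball has two owners.

For a thick node $x$, at least two balls cross $\mathrm{ball}(x,t)$ on a set of radii $t\le s$ of measure at least $s-3\delta$. By Observation 2, the node owns total radius at least $s-3\delta\ge(1-6\eta)\rho_x$. Therefore a seedless subtree of width $W\le11$, whose large balls are centered in $\Omega$, owns at least
$$(1-6\eta)W-3sN(\delta)\ \ge\ W-75\eta. \tag{2}$$

**Confinement.** We show by induction that every branch at the seed, and later the seedless tree, has width $W\le10$. A step adds at most $1$, so afterwards $W\le11$ and the hull lies in $\mathrm{ball}(q,R+30)$. Thus (2) applies. By the first expression in Lemma 2, the hull has radius at most $W+1$. Boundedness gives $W-75\eta\le0.9(W+1)$, so $W\le10$.

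In particular, all owned balls are centered in $\Omega$. So are all optimal balls that cross $\mathrm{ball}(p_v,t)$ for $t$ in the range of a node $v$. Their diameters sum to at most $200$. Hence the radii with more than $800/\delta$ crossing balls have measure at most $\delta/4$, and a suitable reach exists. Each node other than the seed owns radius at least $\delta$. So the process stops, with at most $1+100/\delta$ nodes.

**Removing the last crossings.** At the end, only $O(\delta_0^{-2})$ optimal balls cross $S$. Each is small, and its points outside $S$ are thin. Start with $F=S$. We maintain that every optimal ball crossing $F$ also crosses $S$.

While some optimal ball $B$ crosses $F$, choose $x\in B\setminus S$. Choose an unbanned $t\in[2\delta,s]$ such that at most one optimal ball $B'$ crosses $E=\mathrm{ball}(x,t)$. Note that $B\subseteq E$. If $B'$ exists and lies inside $F$, replace $F$ by $F\cup E$. Otherwise, replace it by $F\setminus E$.

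Now $B$ no longer crosses $F$. The only ball that could start crossing $F$ is $B'$, and our choice prevents this. So after a bounded number of changes, $Y\cap F$ is closed.

Each set $E$ has radius at most $s$, and its center is outside $S$ but within $2\delta$ of $S$. Consequently,
$$\bigcup_v\mathrm{ball}(p_v,t_v-s)\ \subseteq\ F\ \subseteq\ H(\mathcal T).$$
The left side contains all owned balls, so (b) holds if the seed was deleted. Otherwise, the left side contains $\mathrm{ball}(q,R)$ and the right side lies in $\mathrm{ball}(q,R+\frac2{50}+6s)$, so (a) holds. ∎

### 3.3 From an Approximate Bound to an Exact Bound

In case (b), the radius of $U$ may exceed $\frac43\mu(U)$ slightly. We now show that $U$ can then be cut with savings proportional to the weight left behind.

**Lemma 4.** *Let $\eta$ be a sufficiently small absolute constant, and let $U$ be as in Lemma 3(b). Then $\mu(U)\ge D/100$ and $\mathrm{rad}(U)\le\frac43\mu(U)+D/1000$.*

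*If $\mathrm{rad}(U)>\frac43\mu(U)$, there are a closed set $C_0\subseteq U$ and a ball $\mathrm{ball}(q_0,R_0)\supseteq C_0$ such that $\mu(C_0)\ge D/100$ and*
$$\tfrac43\mu(C_0)-R_0\ \ge\ \tfrac12\mu(U\setminus C_0). \tag{3}$$
*Moreover, $C_0$ is the intersection of $U$ with a Boolean combination of at most two balls.*

*Proof.* Let $D=1$ and $W=W(\mathcal T)\ge1/50$. The first two assertions follow from $\mu(U)\ge W-75\eta$ and $\mathrm{rad}(U)\le\frac43W+4\eta$. Now assume $\mathrm{rad}(U)>\frac43\mu(U)$. The same inequalities give $\mu(U)=W\pm O(\eta)$ and $\mathrm{rad}(U)=\frac43W\pm O(\eta)$.

**The shape of $U$.** Use the notation of Lemma 2. Since $2\tau_1\le W$, both $\rho_v+2\tau_1$ and $2\rho_v+2\tau_2$ are at least $\frac43W-O(\eta)$. Together with $\rho_v+\tau_1+\tau_2\le W$, this gives
$$\tau_1=\tfrac13W\pm O(\eta),\qquad\rho_v=\tfrac23W\pm O(\eta).$$
So $v$ owns a single optimal ball $B=\mathrm{ball}(c,r)$, with $r\ge1/100$. The widest branch $\mathcal T_1$ has width $r/2\pm O(\eta)$. The other branches have total width $O(\eta)$.

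By Lemma 2, $H(\mathcal T_1)\subseteq\mathrm{ball}(m,0.7r)$ for some point $m$. The rest of $H(\mathcal T)$ lies in $\mathrm{ball}(c,1.01r)$. Apart from $B$ and the balls owned by $\mathcal T_1$, the optimal balls in $U$ have total radius $O(\eta)$. Hence, for some $t_0\in[0.7r,r]$, no optimal ball in $U$ other than $B$ crosses $G=\mathrm{ball}(m,t_0)$.

Call an optimal ball in $U$ other than $B$ *near* if it lies inside $G$, and *far* otherwise. Let $\tau$ and $h$ be the total radii of the near and far balls, respectively. Far balls lie in $\mathrm{ball}(c,1.01r)$, and $\tau+h\le0.6r$.

Let $t$ be the least radius at least $r$ such that no near ball crosses $\mathrm{ball}(c,t)$. Let $\tau'$ be the total radius of the near balls inside $\mathrm{ball}(c,t)$. Their intervals from Observation 2 cover $[r,t)$, so $t\le r+2\tau'$.

**Case 1: $t\le1.01r$ or $2\tau\le r+4h$.** Take
$$C_0=U\cap\big(\mathrm{ball}(c,t)\cup(X\setminus G)\big),\qquad q_0=c,\qquad R_0=\max\{t,1.01r\}.$$
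This set is closed, with $\mu(C_0)=r+h+\tau'$ and $\mu(U\setminus C_0)=\tau-\tau'$. If $t\le1.01r$, the left side of (3) is at least $0.3r\ge\tau/2$. Otherwise, it is at least
$$\tfrac43(r+h+\tau')-(r+2\tau')=\tfrac13(r+4h-2\tau')\ge\tfrac23(\tau-\tau').$$

**Case 2: $t>1.01r$ and $2\tau>r+4h$.** Since $t>r$, some near ball meets $B$. Choose $z\in B\cap G$, so that $B\cup G\subseteq\mathrm{ball}(z,2r)$. Let $R_0$ be the least radius at least $2r$ such that no far ball crosses $\mathrm{ball}(z,R_0)$. Then $R_0\le2r+2h$.

Take $q_0=z$ and $C_0=U\cap\mathrm{ball}(z,R_0)$. This set is closed, and $\mu(U\setminus C_0)\le h$. The left side of (3) is at least $\frac43(r+\tau)-2r-2h\ge\frac23h$. ∎

From now on $\eta$ is fixed, so $N_0$ and $\gamma$ are absolute constants.

### 3.4 A Structured Solution

**Definition 5 (Sparse family).** Consider a family of at most $n$ sets $C\subseteq X$, each with a *size* $\sigma_C\ge\mathrm{diam}(C)$. It is *$\kappa$-sparse* if, for all $x\in X$ and $s>0$, the members of size at most $s$ that meet $\mathrm{ball}(x,s)$ have total size at most $\kappa s$.

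**Theorem 5.** *For an absolute constant $\kappa\ge1$, there is a partition $\mathcal C$ of $X$ into closed sets, with sizes, such that:*

1. *$\sum_{C\in\mathcal C}\mathrm{rad}(C)\le\frac43\mathrm{OPT}$;*
2. *every member is a Boolean combination of at most $\kappa$ balls;*
3. *$\mathcal C$ is $\kappa$-sparse;*
4. *every set $A$ meets at most $\kappa$ members of size greater than $\mathrm{diam}(A)$.*

*Proof.* We remove closed sets $P_1,P_2,\dots$ in rounds, and divide each into clusters. Let $Y_1=X$ and $Y_{i+1}=Y_i\setminus P_i$. Once $\mu(Y_i)=0$, every remaining point is a closed singleton, and we make it a cluster of size $0$.

**One round.** Let $D_i$ be the largest $t$ such that $\mu(Y_i\cap\mathrm{ball}(p,t))\ge0.9t$ for some $p$, and let $q_i$ be such a point $p$. Then $Y_i$ is $D_i$-bounded, and $D_1\ge D_2\ge\cdots$. The radii banned in the following calls to Lemma 3 are specified later.

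1. Call Lemma 3 with $Y=Y_i$, $q=q_i$ and $R=D=D_i$, obtaining $U$. If $\mathrm{rad}(U)\le\frac43\mu(U)$, make $U$ a cluster and end the round. This always happens in case (a), where $\mathrm{rad}(U)\le1.1D_i$ and $\mu(U)\ge0.9D_i$.
2. Otherwise, take $C_0,q_0,R_0$ from Lemma 4, and put $\omega=\mu(U\setminus C_0)$. If $\omega=0$, make $C_0$ a cluster and end the round.
3. Otherwise, put $Y'=U\setminus C_0$. Repeatedly call Lemma 3 with $Y=Y'$, $q=q_0$, $R=R_0$ and $D=2\omega$. In case (b), make the returned set a cluster and remove it from $Y'$. In case (a), make its union with $C_0$ a cluster and end the round.

The set $P_i$ is the union of the clusters made in the round. The calls in Step 3 are valid because $\mu(Y')\le D/2$. Case (b) removes weight at least $\omega/50$, so it occurs at most $50$ times. By Lemma 4, the clusters of Step 3 cost at most
$$R_0+\frac{2\omega}{10}+\frac43\mu(P_i\setminus C_0)+50\cdot\frac{2\omega}{1000}\ \le\ \frac43\mu(P_i),$$
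where we used (3). Summing over the rounds proves property 1.

Every round makes at most $51$ clusters and $52$ calls. Moreover,
$$P_i\subseteq\mathrm{ball}(q_i,31D_i),\qquad\mu(P_i)\ge D_i/100.$$
We give all clusters of round $i$ the size $\Delta_i=400D_i$.

**Sparsity.** Fix $x$ and $s$. Consider the rounds $i$ with $\Delta_i\le s$ for which $P_i$ meets $\mathrm{ball}(x,s)$, and let $i_0$ be the first. All these sets $P_i$ lie in $Y_{i_0}\cap\mathrm{ball}(x,2s)$, which has weight at most $1.8s$. Hence, summing over these rounds,
$$\sum_i\Delta_i\le10^5s. \tag{4}$$
This proves property 3.

**Banned radii.** We use the bans to maintain the following invariant, for a large constant $K$.

$(\ast)$ *Every set $A$ meets at most $K$ of the sets $P_i$ with $\Delta_i\ge\mathrm{diam}(A)$.*

An earlier round $i'$ is a *neighbor* of round $i$ if $P_{i'}$ meets $\mathrm{ball}(q_i,200D_i)$. By $(\ast)$ for the earlier rounds, round $i$ has at most $K$ neighbors.

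The *scale* of a call is its parameter $D$, so a round has at most two scales. The *domain* $\Omega$ of a call is $Y_i\cap\mathrm{ball}(q_i,200D_i)$ in Step 1, and $U\setminus C_0$ in Step 3. In both cases $\mu(\Omega)\le200D$. A call *uses* the at most $N_0$ balls that define its set $F$.

Put $L_s(p,t)=\{x:|d(p,x)-t|\le s\}$, $c_0=10^{-6}$ and $M=4000/\gamma$. Let $\Lambda\ge2$ be a constant chosen below. In a call with scale $D$ and domain $\Omega$, we ban the radius $t$ for the point $p$ in two situations:

- **(B1)** $\mu(\Omega\cap L_s(p,t))>Ms$ for some $s>0$.
- **(B2)** $\mu(\Omega'\cap L_s(p',t')\cap L_s(p,t))\ge c_0s$ for some power of two $s\le D/\Lambda$ and some $\mathrm{ball}(p',t')$ used by a call of a neighbor, where $\Omega'$ is the domain of that call.

For (B1), project the weight of $\Omega$ to the line by $d(p,\cdot)$. Apply the Vitali covering lemma to the witnessing intervals $[t-s,t+s]$. It shows that the banned radii have measure at most $10\mu(\Omega)/M\le\gamma D/2$.

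For (B2), fix $s$ and $(p',t')$. Since $t'$ was not banned by (B1) in its own call,
$$\int_{\mathbb R}\mu\big(\Omega'\cap L_s(p',t')\cap L_s(p,t)\big)\,dt=2s\,\mu\big(\Omega'\cap L_s(p',t')\big)\le2Ms^2.$$
So this choice bans measure at most $2Ms/c_0$. Summing over $s$ and over at most $52N_0K$ balls gives at most $208MN_0KD/(c_0\Lambda)$. We choose $\Lambda=O(K)$ so that this is at most $\gamma D/2$. Thus Lemma 3 permits these bans.

**Maintaining $(\ast)$.** Let $i_1<i_2<\dots<i_m$ be the completed rounds counted in $(\ast)$ for a set $A$. Fix $j\in\{i_3,\dots,i_m\}$, and let $s$ be the power of two in $[2\Delta_j,4\Delta_j)$. The set $E=A\cup P_j$ has diameter at most $s$, and $\mu(P_j)\ge c_0s$. We claim that
$$D/\Lambda<s\le200D/c_0\quad\text{for some scale $D$ of round $i_2$.} \tag{5}$$
If $s>D_{i_2}$, this holds with $D=D_{i_2}$, because $s<1600D_{i_2}$.

So assume $s\le D_{i_2}$, and let $a\in\{i_1,i_2\}$. Since $E$ meets $P_a$, we have $E\subseteq\mathrm{ball}(q_a,32D_a)$. In particular, $i_1$ is a neighbor of $i_2$. Let $U$ be the set obtained in Step 1 of round $a$. There are two possibilities.

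- If $P_j\not\subseteq U$, then $E$ crosses the set $F$ of Step 1, since $P_j\subseteq Y_a$. The domain of this call contains $P_j$.
- If $P_j\subseteq U$, then $U\setminus P_a$ has positive weight, so Step 3 took place. Its domain contains $P_j$. The set $P_a$ is the intersection of $U$ with the union of the sets $F$ of Step 3, because the last of them contains $\mathrm{ball}(q_0,R_0)\supseteq C_0$. Hence $E$ crosses one of these sets.

In both cases, $E$ crosses some $\mathrm{ball}(p,t)$ used by a call of round $a$ whose domain contains $P_j$. It follows that $P_j\subseteq L_s(p,t)$.

Take such a ball for each of $i_1$ and $i_2$, and let $D$ be the scale of the call in round $i_2$. The second ball was not banned by (B2), so $s>D/\Lambda$. Its domain contains $P_j$, so $c_0s\le200D$. This proves (5).

By (5), $s$ takes only $O(\log\Lambda)$ values. By (4), each value accounts for at most $4\cdot10^5$ rounds $j$. Thus $m=O(\log K)$, with a hidden constant independent of $K$. For a sufficiently large $K$, we get $m\le K$. This proves $(\ast)$ and property 4.

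**Descriptions.** Each cluster of round $i$ is the intersection of $Y_i\cap\mathrm{ball}(q_i,31D_i)$ with a Boolean combination of $O(1)$ balls. Likewise, $P_i=Y_i\cap G_i$ for such a combination $G_i$. Every later set $Y_j$ is disjoint from $G_i$. Therefore
$$Y_i\cap\mathrm{ball}(q_i,31D_i)=\mathrm{ball}(q_i,31D_i)\setminus\bigcup_{i'\text{ neighbor of }i}G_{i'}.$$
There are at most $K$ neighbors, and the final singletons are balls of radius $0$. This proves property 2. ∎

### 3.5 Decomposing an Unknown Sparse Family

A *hierarchy* is a rooted binary tree of nonempty subsets of $X$. Its root is $X$, its leaves are singletons, and each internal node is the disjoint union of its two children. A set is *active* at an internal node $A$ if it meets $A$ and is contained in neither child.

**Theorem 6.** *For every constant $\kappa\ge1$, there are a constant $K_\kappa$ and a randomized polynomial-time algorithm that, given only $(X,d)$, outputs a family $\mathcal F$ of subsets of $X$ with the following property. For every fixed $\kappa$-sparse family $\mathcal C$, with probability at least $\frac12$, there is a hierarchy with all nodes in $\mathcal F$ in which each internal node $A$ has at most $K_\kappa$ active members of $\mathcal C$ of size at most $\mathrm{diam}(A)$.*

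*Proof.* We first build a hierarchy using $\mathcal C$ and a public supply of random trials. We then show that every node has an $O(\log|\mathcal I|)$-bit description in terms of these trials, where $|\mathcal I|$ is the input length. The algorithm enumerates all such descriptions.

Assume $n\ge2$. Let $a_j=2^{-j}\mathrm{diam}(X)$, and let $J$ be the first index for which $24a_J$ is below the smallest positive distance. Then $J=O(|\mathcal I|)$. Let $T$ be the power of two in $[4n,8n)$. Fix a minimum spanning tree of $X$.

**Cells.** For each level $j$, scan the points in nonincreasing order of $|\mathrm{ball}(x,a_j/2)|$. Select a point if it is farther than $a_j$ from all previously selected points.

A *cell* at level $j$ is a set $A\subseteq\mathrm{ball}(w,12a_j)$ together with its *anchor* $w$. The only cell at level $0$ is $X$, with an arbitrary anchor. Cells at level $J$ are singletons.

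To partition a cell $A$, let $v_1,v_2,\dots$ be the selected points within $13a_j$ of its anchor, in scan order. Each $v_m$ in turn *stops* at some *step* $i\in\{1,\dots,5T\}$, and takes all remaining points of $A$ within distance $(1+i/T)a_j$. Each nonempty piece is a cell at level $j+1$ with anchor $v_m$.

Every $x\in A$ is within $a_j$ of a selected point scanned no later than $x$. So $x$ is taken by some $v_m$ scanned no later than $x$. The balls of radius $a_j/2$ around $v_1,\dots,v_m$ are disjoint and lie in $\mathrm{ball}(x,32a_j)$. Each has at least $|\mathrm{ball}(x,a_j/2)|$ points. Hence
$$m\le g_j(x):=\frac{|\mathrm{ball}(x,32a_j)|}{|\mathrm{ball}(x,a_j/2)|},\qquad\prod_jg_j(x)\le n^6, \tag{6}$$
where the product telescopes.

**Allowed steps.** Put $K_1=676\kappa^2$. Choose $K_0$ with $K_1(1+\log_2(192\kappa K_0))\le K_0$, and put $\beta=1/(8\kappa K_0)$. We maintain the following invariant.

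$(\ast\ast)$ *A cell at level $j$ is crossed by at most $K_0$ members of size at most $a_j$.*

Consider a cell $A$ at level $j$. The *protected* sets are the members of size at most $a_j$ that meet $A$, and the spanning-tree edges of length at most $a_j/T$. A step *splits* a protected set if it would take some but not all of the set's remaining points in $A$.

Give a protected member $C$ the *load* $T\sigma_C/a_j+1$, and a protected edge the load $1$. The load bounds the number of steps of any one center that split the set. By sparsity, the total load is at most $12\kappa T+2n\le13\kappa T$.

A protected member of size at most $\beta a_j$ is *fragile* if it is within distance $\beta a_j$ of some member of size at most $\beta a_j$ that crosses $A$. By $(\ast\ast)$ and sparsity, the fragile members have total load at most $2\kappa\beta K_0T+n\le T/2$.

When its turn comes, a center is classified as follows.

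- It is *light* if at least $T$ of its first $2T$ steps split no protected set. These steps are its *allowed* steps.
- Otherwise it is *heavy*. Its allowed steps are those in $(3T,5T]$ that split no protected edge, no fragile member, and at most $52\kappa$ protected members.

The three conditions for a heavy center exclude at most $T/4$, $T/2$ and $T/4$ steps, respectively. So every center has at least $T$ allowed steps.

Suppose that the centers stop at allowed steps. Say that a center *exhausts* a protected set if it takes the last remaining points of that set. A light center exhausts every set split by a step that it passes. A heavy center exhausts every set split in its first $2T$ steps, and these sets have total load more than $T$. Each set is exhausted at most once. So in each cell:

- there are at most $13\kappa$ heavy centers, and the chosen steps split at most $K_1$ protected members;
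- at most $65\kappa T$ steps that are not allowed are passed in total.

To verify $(\ast\ast)$, let $A_0\supseteq\dots\supseteq A_j$ be nested cells. Consider the members of size at most $a_j$ that cross $A_j$. Each is *born* at the level $i<j$ where it lies in $A_i$ but not in $A_{i+1}$. It is split there, so at most $K_1$ are born per level.

Let $C'$ be one born at the earliest level $i_0$. It crosses $A_i$ for all $i_0<i\le j$, and it is within $24a_j$ of all the others. If $i>i_0$ and $24a_j\le\beta a_i$, they are therefore all fragile in $A_i$, and none is born there. At most $1+\log_2(24/\beta)$ levels remain. By the choice of $K_0$, this proves $(\ast\ast)$.

**The hierarchy.** For a cell at level $j$ with nonempty pieces $A^1,\dots,A^z$, give the node $A^l\cup\dots\cup A^z$, for $l<z$, the children $A^l$ and $A^{l+1}\cup\dots\cup A^z$. Such a node has diameter at most $24a_j$.

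An active member of size at most $a_j$ either crosses the cell or is split in it. By sparsity, at most $24\kappa$ members with size in $(a_j,24a_j]$ meet the cell. Thus $K_\kappa=K_0+K_1+24\kappa$ suffices.

**Random trials.** Place the index $m\le n$ in *block* $b(m)=\lfloor\log_2\log_2(2m)\rfloor$. Block $b$ contains fewer than $\frac12\cdot2^{2^{b+1}}$ indices.

A *trial* for block $b$ has an independent coin for each of its indices and each step. Each coin shows heads with probability $\pi_b=2^{b+1}/T\le\frac12$. The center $v_m$ stops at its first head, or at step $5T$ if there is none. A trial is *good* for a cell if, given the choices in earlier blocks, all centers of the block stop at allowed steps.

To bound the probability of this event, let each center inspect only the coins of its allowed steps and stop at the first head among them. A center finds no head with probability at most $(1-\pi_b)^T\le2^{-2^{b+1}}$. So all centers of the block find one with probability at least $\frac12$.

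In this modified run, at most $65\kappa T$ coins are passed without inspection. If they all show tails, the actual run coincides with the modified run. Hence a trial is good with probability at least
$$\tfrac12(1-\pi_b)^{65\kappa T}\ge2^{-261\kappa2^b}.$$

For each pair $(j,b)$, take an independent infinite sequence of trials, shared by all cells at level $j$. Each cell uses its first good trial. Conditioned on the sequences of earlier levels and blocks, the position of this trial has expectation at most $2^{261\kappa2^b}$.

**Short descriptions.** Let $L=\lceil\log_2(24T)\rceil$. Fix a point $x$ and a level $j<J$, and put $j'=\max\{0,j-L\}$. Let $A_i$ be the cell of $x$ at level $i$, and let $m_i$ be the index of the center that takes $x$. Let $E_i\subseteq X$ be the chosen ball of this center minus the chosen balls of the earlier centers of $A_i$. Then $A_{i+1}=A_i\cap E_i$. We claim that
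$$A_j=E_{j'}\cap\dots\cap E_{j-1}.$$
This is clear if $j'=0$. Otherwise, no spanning-tree edge of length at most $a_{j'}/T$ crosses $A_{j'}$, since such edges were protected at all earlier levels. The tree path between two points has no edge longer than their distance. Hence $A_{j'}\supseteq\mathrm{ball}(x,a_{j'}/T)\supseteq\mathrm{ball}(x,24a_j)\supseteq E_{j-1}$, which proves the claim.

Consequently, the piece $A_{j+1}$, and the remainder of $A_j$ just before this piece is taken, are determined by:

- the level $j$ and the anchor of $A_{j'}$;
- for each $i=j',\dots,j$, the index $m_i$ and the positions of the trials used for blocks $0,\dots,b(m_i)$.

Every node of the hierarchy arises in this way for some $x$ and $j$.

The second item is a sequence of positive integers. Since $b(m)\le\log_2m$, (6) bounds its length by $\ell=2(L+1)+6\log_2n$. To bound its product, include the trial positions for all blocks $b$ with $2^b\le\log_2(2g_i(x))$. This set of blocks is not random, and its values $2^b$ sum to at most $2\log_2(2g_i(x))$. Taking conditional expectations in order and using (6), the expected product is at most
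$$n^6\prod_{i=j'}^{j}(2g_i(x))^{522\kappa}\ \le\ n^6\big(2^{L+1}n^6\big)^{522\kappa}=:Q_0=n^{O(1)}.$$
By Markov's inequality and a union bound, with probability at least $\frac12$ the product is at most $Q=2nJQ_0$ for all $x$ and $j$.

The number of sequences of length $l\le\ell$ with product at most $Q$ is at most $Q^2(\sum_{z\ge1}z^{-2})^l\le2^\ell Q^2$, which is polynomial. The algorithm draws the first $Q$ trials for each $(j,b)$, enumerates all these descriptions, and outputs the sets that they determine. None of this requires knowing $\mathcal C$. ∎

### 3.6 The Factor 4/3

*Proof of Theorem 1.* Let $\kappa$ be the constant of Theorem 5, and put $K'=K_\kappa+\kappa$. The algorithm is as follows.

1. Enumerate the nonempty Boolean combinations of at most $\kappa$ balls. Call the feasible ones *candidates*.
2. Compute $\mathcal F$ by Theorem 6. Let $\mathcal G$ consist of $\emptyset$, $X$, and all sets obtained from a member of $\mathcal F$ by removing at most $K'$ candidates.
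3. Put $\mathrm{val}(\emptyset,j)=0$ for $0\le j\le k$. For the other sets $G\in\mathcal G$, in order of cardinality, compute
$$\mathrm{val}(G,j)=\min\Big\{\mathrm{val}(G_1,j_1)+\mathrm{val}(G_2,j_2)+\sum_{i=1}^l\mathrm{rad}(C_i)\Big\}.$$
The minimum ranges over all ways to write $G$ as a disjoint union of two proper subsets $G_1,G_2\in\mathcal G$ and $l\le K'$ candidates $C_1,\dots,C_l$, with $j_1+j_2+l\le j$. An empty minimum is $\infty$.
4. Return a partition attaining $\mathrm{val}(X,k)$.

**Running time and feasibility.** There are at most $n^2$ distinct balls, and $\kappa$ and $K'$ are constants. So every step takes polynomial time. The set $X$ is a ball, and it is feasible by mergeability. Hence $\mathrm{val}(X,k)$ is finite, and the output is a partition into at most $k$ feasible sets.

**Cost.** Let $\mathcal C$ be the partition of Theorem 5. By Observation 1, it has at most $k$ members, and they are all candidates. With probability at least $\frac12$, the family $\mathcal F$ contains a hierarchy for $\mathcal C$ as in Theorem 6. By property 4 of Theorem 5, every internal node then has at most $K'$ active members in total.

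For a node $A$, let $\mathcal C_A$ consist of the members contained in $A$, and let $A^\circ$ be their union. The set $A^\circ$ is $A$ minus the at most $K'$ members crossing $A$, so $A^\circ\in\mathcal G$. We show by induction that
$$\mathrm{val}(A^\circ,|\mathcal C_A|)\le\sum_{C\in\mathcal C_A}\mathrm{rad}(C).$$

At a leaf, $A^\circ$ is empty or is one candidate. At a node with children $A_1$ and $A_2$, the set $A^\circ$ is the disjoint union of $A_1^\circ$, $A_2^\circ$ and at most $K'$ active members. If it equals $A_1^\circ$ or $A_2^\circ$, there is nothing to prove. Otherwise, Step 3 considers this decomposition.

At the root, we obtain $\mathrm{val}(X,k)\le\frac43\mathrm{OPT}$. Taking the best of $n$ independent runs reduces the failure probability to $2^{-n}$. ∎

## 4 Hardness of Mergeable $k$-MSR

### 4.1 Cluster-wise Constraints

*Proof of Theorem 4(1).* We reduce from SAT. The metric consists of two touching balls with radii $2$ and $1$, which is the tight case of the merging lemma (see [11]).

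**Construction.** Take points $a,a',b,b'$, and a point $z_i$ for each variable. Use the shortest-path metric of the graph with edges $a'a$ and $az_i$ of length $2$, and edges $z_ib$ and $bb'$ of length $1$. Then $\mathrm{rad}(X)=4$. Let $k=2$. The feasible sets are:

- $\{a,a'\}\cup Z$, where $Z$ is the set of true variables of a satisfying assignment;
- $\{b,b'\}\cup Z$, where $Z$ is any set of variable points;
- all sets containing $a,a',b,b'$.

Feasibility can be tested in polynomial time. The union of two disjoint feasible sets is of the third kind, so the constraint is mergeable.

**Completeness and soundness.** A satisfying assignment gives two clusters, centered at $a$ and $b$, of total cost $3$. If there is no satisfying assignment, the only feasible clustering is $\{X\}$, which costs $4$. ∎

### 4.2 General Constraints

We use the following theorem of Lin [15]. Unless $\mathrm{FPT}=\mathrm{W}[1]$, for every constant $\varepsilon\in(0,1)$ and every computable $f$, no algorithm with running time $f(m)|V|^{O(1)}$ distinguishes graphs $(V,E)$ with a clique of size $m$ from graphs whose cliques all have size less than $\varepsilon m$.

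*Proof of Theorem 4(2).* We may assume $\varepsilon<1$ and $|V|\ge2$.

**Construction.** Create groups $X_i=\{i\}\times V\times\{+,-\}$ for $i=1,\dots,m$. The *opposite* points $(i,v,+)$ and $(i,v,-)$ are at distance $2$. All other pairs within a group are at distance $1$, and points in different groups are at distance $3m$. Let $k=2m$.

A partition is feasible if it satisfies two conditions:

- Each group $X_i$ either lies in one part, or is divided into exactly two pieces, one of which is a single point $(i,v,\pm)$. In the latter case, the group *selects* $v$.
- The vertices selected by different groups are distinct and adjacent.

These conditions can be tested in polynomial time. Merging parts can only cancel selections, so the constraint is mergeable.

A whole group has radius $2$. A group with one point removed has radius $1$, with the opposite point as its center.

**Completeness.** Given a clique of size $m$, let each group select a different vertex of it. This gives $2m$ clusters of total cost $m$.

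**Soundness.** Suppose that every clique has size less than $\varepsilon m$. A cluster meeting two groups costs at least $3m$. If a feasible clustering has no such cluster, then fewer than $\varepsilon m$ groups cost $1$ and all the others cost $2$. Hence $\mathrm{OPT}>(2-\varepsilon)m$, and a $(2-\varepsilon)$-approximation distinguishes the two cases. ∎

## References

[1] A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for $k$-median and $k$-means. STACS 2021.

[2] S. Bagheri Nezhad, S. Bandyapadhyay and T. Chen. Polynomial-time constant-approximation for fair sum-of-radii clustering. ESA 2025.

[3] S. Bandyapadhyay and T. Chen. Improved FPT approximation for sum of radii clustering with mergeable constraints. APPROX 2025.

[4] S. Banerjee, Y. Bartal, L.-A. Gottlieb and A. Hovav. Novel properties of hierarchical probabilistic partitions and their algorithmic applications. FOCS 2024.

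[5] S. Banerjee, Y. Bartal, L.-A. Gottlieb and A. Hovav. Improved fixed-parameter bounds for min-sum-radii and diameters $k$-clustering and their fair variants. AAAI 2025.

[6] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.

[7] M. Buchem, K. Ettmayr, H. K. K. Rosado and A. Wiese. A $(3+\varepsilon)$-approximation algorithm for the minimum sum of radii problem with outliers and extensions for generalized lower bounds. SODA 2024.

[8] L. Carta, L. Drexler, A. Hennes, C. Rösner and M. Schmidt. FPT approximations for fair $k$-min-sum-radii. ISAAC 2024.

[9] L. Drexler, A. Hennes, A. Lahiri, M. Schmidt and J. Wargalla. Approximating fair $k$-min-sum-radii in Euclidean space. WAOA 2023.

[10] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC 2003.

[11] A. Gadekar. On the parameterized approximability of (mergeable) sum of radii clustering. arXiv:2605.06398.

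[12] M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani and K. Varadarajan. On metric clustering to minimize the sum of radii. SWAT 2008.

[13] F. Grandoni, A. Gupta and J. Yadav. FPT approximation schemes for min-sum radii and min-sum diameters clustering. FOCS 2026. arXiv:2605.10895.

[14] F. Grandoni, A. Gupta and J. Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647.

[15] B. Lin. Constant approximating $k$-Clique is W[1]-hard. STOC 2021.

[16] N. Linial and M. Saks. Low diameter graph decompositions. Combinatorica 13, 1993.

[17] Minimum sum of radii with outliers: A deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237.
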